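\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\SD}{\mathrm{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\est}{\hat{\theta}_m}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Elementary Proofs of the Stein Discrepancy Guarantees\\
for Unsupervised Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Von Seeger, Zou and Lerman support their Stein discrepancy method for
unsupervised domain adaptation with two theorems: a bound on the target error,
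and an $O(n^{-1/2}+m^{-1/2})$ rate for the empirical discrepancy. We give short,
self-contained proofs of both. The bound follows from the triangle inequality and
the definition of the discrepancy, with the best possible constant. The rate
follows from a first-moment estimate, with no central limit theorem or delta
method. Under the original hypotheses, the required target sample size $m$ may
depend on the source sample size $n$, and a counterexample shows that this cannot
be avoided. The same proof removes the dependence under a Lipschitz condition in
mean, which is automatic for Gaussian and Gaussian mixture targets with the RBF
kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

In unsupervised domain adaptation (UDA), a predictor is trained with labeled data
from a source distribution $p$ and unlabeled data from a target distribution $q$.
Von Seeger, Zou and Lerman~\cite{SZL} align the two domains by minimizing the
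kernelized Stein discrepancy (KSD) $\SD(p,q)$, with the score of $q$ fitted to the
target sample. Their Theorem~1 bounds the target error by
$\eps_S(f)+2\sqrt{\SD(p,q)}+C$. Their Theorem~2 states that the plug-in estimate
of $\SD(p,q)$ from $n$ source and $m$ target points has error
$O(n^{-1/2}+m^{-1/2})$ once the samples are large enough.

Both original proofs rest on other theorems. The first rewrites KSD as a maximum
mean discrepancy (MMD) and quotes a bound of Long et al.~\cite{Long}, which in
turn uses the $\gH$-divergence and its empirical estimate. The second combines
the central limit theorem for U-statistics, asymptotic normality of M-estimators,
the delta method, the law of large numbers for U-statistics, and Slutsky's
theorem.

We prove both theorems without any of these results. The only probabilistic limit
theorem we need is the weak law of large numbers for an i.i.d.\ average. The
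constants are explicit, and four hypotheses of the original Theorem~2 are not used.

The direct proofs also show how each statement has to be read. The constant in
Theorem~1 is left unspecified in~\cite{SZL}. Ours is optimal for every kernel and
target, and it need not be small. Theorem~2 does not specify whether ``large
enough'' for $m$ may depend on $n$. We prove the version that allows this
dependence under the original hypotheses. The version that forbids it is
\emph{false} if the score is only differentiable pointwise. We prove that version
under one further condition, which follows from the original hypotheses for both
kernelized models used in~\cite{SZL}.

\subsection{Related work}

\paragraph{Domain adaptation}
Comparing a predictor with one that is good on both domains, through two triangle
inequalities, is the argument of Ben-David et al.~\cite{BenDavid}, and we use it
unchanged. Long et al.~\cite[Theorem~1]{Long} sketch an MMD version. Their sketch
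bounds the $\gH$-divergence by $2(1+\mathrm{MMD})$ plus a complexity term, so the
constant inherited by~\cite{SZL} contains an additive~$2$.

\paragraph{Stein discrepancy}
KSD is due to Liu et al.~\cite{Liu}, Chwialkowski et al.~\cite{Chw}, and Gorham
and Mackey~\cite{GM}. Controlling a difference of expectations by an approximate
solution of the Stein equation is a known technique~\cite{GM,Kanagawa}. Gorham and
Mackey~\cite[Theorem~6]{GM} also found that the RBF kernel can miss mass escaping
to infinity in dimension $d\ge3$. The Gaussian example in \S~\ref{sec:constant} is
an instance of their phenomenon.

\paragraph{Estimated parameters}
Our variance count for U-statistics goes back to Hoeffding~\cite{Hoeffding}.
Randles~\cite{Randles} treats U-statistics with estimated parameters under a
stronger form of our condition~\eqref{eq:lip}, with a supremum inside the
expectation. The contraction argument for estimating equations is classical; see
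Foutz~\cite{Foutz} and Jacod and S{\o}rensen~\cite{JS}. For KSD with a parameter
fitted on the same sample, as proposed by Key et al.~\cite{Key}, limit laws were
derived by Br\"uck et al.~\cite{Brueck} and by Huang and Niu~\cite{HN}. The recent
minimax analysis of Gogolashvili~\cite{Gogo} takes the score as known.

\subsection{Outline}

Notation is fixed in \S~\ref{sec:prelim}. The two proofs are given in full in
\S~\ref{sec:bound} and \S~\ref{sec:rate}. They do not depend on
\S~\ref{sec:examples}, which examines the sharpness and scope of the statements.
We conclude in \S~\ref{sec:discussion}.

\section{Method}\label{sec:method}

\subsection{Preliminaries}\label{sec:prelim}

Let $\gH$ be a reproducing kernel Hilbert space with kernel $k$ on a feature space
in $\R^d$. Write $\gF$ and $\gG$ for the unit balls of $\gH$ and $\gH^d$. The
reproducing property gives $|v(x)|\le\sqrt{k(x,x)}$ for $v\in\gF$. With the score
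$s=\nabla\log q$ and the Stein operator $\gA_qg=g^\top s+\nabla\cdot g$, the
discrepancy is defined by
\begin{equation}\label{eq:sup}
\sqrt{\SD(p,q)}=\sup_{g\in\gG}\E_p[\gA_qg].
\end{equation}
Its closed form is
\begin{equation}\label{eq:closed}
\SD(p,q)=\E_{x,x'\sim p}[u(x,x')],
\end{equation}
where $x,x'$ are independent and, with $k=k(x,x')$,
\[
u(x,x')=k\,s(x)^\top s(x')+s(x)^\top\nabla_{x'}k+s(x')^\top\nabla_xk
+\nabla_x\cdot\nabla_{x'}k .
\]
The two expressions agree when $k$ and $\nabla_x\nabla_{x'}k$ are continuous and
$\E_p\sqrt{u(x,x)}<\infty$ \cite[Proposition~2]{GM}. Like~\cite{SZL}, we use one
symbol for both. Theorem~\ref{thm:bound} uses only~\eqref{eq:sup}, and
Theorem~\ref{thm:rate} uses only~\eqref{eq:closed}.

\subsection{Bounds on target error}\label{sec:bound}

Given labeling functions $f_S^*$ and $f_T^*$, the errors of $f\in\gF$ are
$\eps_S(f)=\E_p|f-f_S^*|$ and $\eps_T(f)=\E_q|f-f_T^*|$, which we take to be
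finite. Put
\[
\lambda=\inf_{h\in\gF}\{\eps_S(h)+\eps_T(h)\},\qquad
r_{v,g}=\E_q|v|-|v|-\gA_qg,\qquad
\rho=\sup_{v\in\gF}\,\inf_{g\in\gG}\,\sup_x r_{v,g}(x).
\]
Here $\lambda$ is the best joint error, and $r_{v,g}$ is the residual of $g$ in
the Stein equation for $-|v|$. The number $\rho$ involves neither the source
distribution nor the labels.

\begin{theorem}\label{thm:bound}
Every $f\in\gF$ satisfies
\begin{equation}\label{eq:bound}
\eps_T(f)\le\eps_S(f)+2\sqrt{\SD(p,q)}+C
\end{equation}
with $C=\lambda+2\rho$. Moreover,
$\rho\le\E_q\sqrt{k(x,x)}\le\kappa:=\sup_x\sqrt{k(x,x)}$.
\end{theorem}

The factor $2$ in~\eqref{eq:bound} is the diameter of $\gF$.

\begin{proof}
Let $h\in\gF$ and $v=(f-h)/2\in\gF$. The triangle inequality gives
$\eps_T(f)\le\eps_T(h)+2\E_q|v|$ and $2\E_p|v|\le\eps_S(f)+\eps_S(h)$. Hence, for
every $g\in\gG$,
\begin{align*}
\eps_T(f)-\eps_S(f)-\eps_S(h)-\eps_T(h)
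&\le2\bigl(\E_q|v|-\E_p|v|\bigr)\\
&=2\E_p[\gA_qg+r_{v,g}]
\le2\sqrt{\SD(p,q)}+2\sup_xr_{v,g}(x).
\end{align*}
Take the infimum over $g$ and then over $h$. For the last claim, note that
$r_{v,0}\le\E_q|v|\le\E_q\sqrt{k(x,x)}$.
\end{proof}

In~\cite{SZL}, $C$ is allowed to depend on $\gF$, the sample sizes, and the best
attainable errors. For a bounded kernel, $\lambda+2\kappa$ is such a constant, and
it needs no sample size term. If the labels lie in $[0,1]$, then $h=0$ gives
$\lambda\le2$, so $C$ can be chosen to depend on $\gF$ alone. These coarse
constants are large enough that~\eqref{eq:bound} would hold without the Stein
term. The proof is not the cause of this: \S~\ref{sec:constant} shows that
$\lambda+2\rho$ is optimal, for unbounded kernels too, and that $2\kappa$ is
approached by Gaussian domains.

\subsection{Convergence rate of empirical estimate}\label{sec:rate}

Let $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_m\sim q$ be mutually independent. The
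score of $q$ is the member $s_{\theta^*}$ of a finite-dimensional family
$s_\theta$. Let $u_\theta$ be $u$ with $s_\theta$ in place of $s$, and set
\[
U_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}u_\theta(x_i,x_j),\qquad
\Psi_m(\theta)=\frac1m\sum_{j=1}^m\psi(y_j,\theta).
\]
The empirical discrepancy is $\hat\SD=U_n(\est)$, where $\est$ is the M-estimator
computed from the target sample. As in the textbook theory invoked by~\cite{SZL}
(see \cite[Theorems~5.21 and~5.41]{vdV}), this means a consistent root:
$\Pr(\Psi_m(\est)=0)\to1$ and $\est\to\theta^*$ in probability. We check after the
proof that such a root exists. The conditions on $\psi$ are those
of~\cite[Assumption~1]{SZL}.

\begin{assumption}\label{as:psi}
For $y\sim q$, the only zero of $\theta\mapsto\E\psi(y,\theta)$ is $\theta^*$, and
$\psi(y,\theta^*)$ is square integrable. Near $\theta^*$, the map
$\psi(y,\cdot)$ is $C^1$ and $\|\nabla_\theta\psi(y,\theta)\|$ is bounded by an
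integrable function of $y$. The matrix $H_0=\E\nabla_\theta\psi(y,\theta^*)$ is
invertible.
\end{assumption}

Write $\tau^2=\E\|H_0^{-1}\psi(y,\theta^*)\|^2$. Expectations of $u_\theta$ and its
gradient are taken under $p\otimes p$.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{as:psi} holds, $s_\theta(x)$ is differentiable in
$\theta$ for each $x$, $\sigma_u^2=\E u_{\theta^*}^2<\infty$, and
$\nabla_\theta u_{\theta^*}$ is integrable. Let $0<\delta<1$ and $n\ge2$.
\begin{enumerate}
\item[(a)] Put $L=1+\E\|\nabla_\theta u_{\theta^*}\|$. There is
$m_0=m_0(\delta,n)$ such that, for $m\ge m_0$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:rate}
|\hat\SD-\SD(p,q)|\le\frac4\delta
\left(\frac{\sigma_u}{\sqrt n}+\frac{L\tau}{\sqrt m}\right).
\end{equation}
\item[(b)] If some constant $L$ satisfies
\begin{equation}\label{eq:lip}
\E|u_\theta-u_{\theta^*}|\le L\|\theta-\theta^*\|
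\quad\text{for all $\theta$ near $\theta^*$},
\end{equation}
then the same conclusion holds with this $L$ and with $m_0$ independent of $n$.
\end{enumerate}
\end{theorem}

A rate does not require a limiting distribution. We bound the mean absolute error
on a likely event and apply Markov's inequality.

\begin{proof}
\emph{Source sample.} $U_n(\theta^*)$ is an average of $\binom n2$ terms with mean
$\SD(p,q)$. Each term shares an index with $2n-3$ terms, itself included, and is
independent of the others. Every covariance is at most $\sigma_u^2$, so
\begin{equation}\label{eq:source}
\E|U_n(\theta^*)-\SD(p,q)|
\le\sigma_u\sqrt{(2n-3)\big/\tbinom n2}\le2\sigma_u/\sqrt n .
\end{equation}

\emph{Target sample.} The roots of $\Psi_m$ are the fixed points of
$M(\theta)=\theta-H_0^{-1}\Psi_m(\theta)$. By dominated convergence, for a small
enough closed ball $B$ centered at $\theta^*$, the function
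\[
w(y)=\sup_{\theta\in B}
\bigl\|H_0^{-1}\bigl(\nabla_\theta\psi(y,\theta)
-\nabla_\theta\psi(y,\theta^*)\bigr)\bigr\|
\]
has mean below $1/2$. In case (b), take $B$ so small that~\eqref{eq:lip} also
holds on it. By the law of large numbers,
\[
\sup_B\|\nabla M\|\le\|I-H_0^{-1}\nabla\Psi_m(\theta^*)\|+\frac1m\sum_jw(y_j)
\ \xrightarrow{\ \Pr\ }\ \E w<\tfrac12 .
\]
So the event $\Omega$ that $M$ is $\frac12$-Lipschitz on $B$ and
$M(\est)=\est\in B$ has probability tending to one. On $\Omega$,
\begin{equation}\label{eq:contract}
\|\est-\theta^*\|=\|M(\est)-\theta^*\|
\le\tfrac12\|\est-\theta^*\|+\|M(\theta^*)-\theta^*\|.
\end{equation}
The vector $M(\theta^*)-\theta^*$ is a centered i.i.d.\ average with second moment
$\tau^2/m$. Therefore $\E[1_\Omega\|\est-\theta^*\|]\le2\tau/\sqrt m$.

\emph{Combining the samples.} In case (b), condition on the target sample. This
fixes $\Omega$ and $\est$ and leaves the law of the source sample unchanged,
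so~\eqref{eq:lip} gives
\begin{equation}\label{eq:plug}
\E\bigl[1_\Omega|U_n(\est)-U_n(\theta^*)|\bigr]\le2L\tau/\sqrt m .
\end{equation}
By \eqref{eq:source}, \eqref{eq:plug} and Markov's inequality, the probability
that $\Omega$ occurs and~\eqref{eq:rate} fails is at most $\delta/2$. Choose $m_0$
so that $\Pr(\Omega^c)\le\delta/2$ for $m\ge m_0$. This choice does not
involve~$n$.

In case (a), intersect $\Omega$ with the event
\[
|U_n(\est)-U_n(\theta^*)|
\le\bigl(1+\|\nabla U_n(\theta^*)\|\bigr)\,\|\est-\theta^*\| .
\]
For fixed $n$, its probability tends to one as $m\to\infty$, because $U_n$ is
differentiable at $\theta^*$ and $\est$ is consistent. The first factor on the
right is independent of the target sample and has mean at most $L$.
Thus~\eqref{eq:plug} holds for the smaller event, and we finish as before.
\end{proof}

The original statement also assumes that $p\ne q$, that $p$ has a continuous
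density, that $k$ is integrally strictly positive definite, and that
$p\,(s-\nabla\log p)\in L^2$. None of these was needed.

The argument in~\cite{SZL} discards a Taylor remainder for each pair $(x_i,x_j)$
separately. This is justified when $n$ is held fixed as $m\to\infty$, which is the
situation of part~(a). Part~(b) gives the rate for any relative growth of $n$ and
$m$, including the scarce target regime $m\ll n$. Its hypothesis holds as soon as
$\theta\mapsto u_\theta$ is differentiable at $\theta^*$ in $L^1(p\otimes p)$. By
the mean value inequality, it also holds if $\|\nabla_\theta u_\theta\|$ has an
integrable bound near $\theta^*$.

We return to the choice of root. With probability tending to one, $M$ is
$\frac12$-Lipschitz on $B$ and moves $\theta^*$ by less than half the radius of
$B$. It then maps $B$ into itself and has exactly one fixed point there, which is
consistent by~\eqref{eq:contract}. In particular, consistency is automatic when
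$\Psi_m$ has only one root. When there are several, a choice has to be made. For
example, $q=\gN(0,1)$ and $\psi(y,\theta)=(y-\theta)(1-(y-\theta)^2)_+^2$ satisfy
Assumption~\ref{as:psi}, yet every $\theta>1+\max_jy_j$ is a root.

\section{Examples}\label{sec:examples}

We now show that the constant in Theorem~\ref{thm:bound} is optimal,
that~\eqref{eq:lip} is automatic for the kernelized models of~\cite{SZL}, and
that~\eqref{eq:lip} cannot be dropped in general.

\subsection{Setup}

The feature space is $\R^d$. The explicit examples use the RBF kernel. After
rescaling $x$, we may take $k(x,x')=e^{-\|t\|^2/2}$ with $t=x-x'$. Then $\kappa=1$
and
\begin{equation}\label{eq:rbf}
u(x,x')=k(x,x')\bigl[(s(x)-t)^\top(s(x')+t)+d\bigr].
\end{equation}
The symbol $\lesssim$ denotes inequality up to a constant depending only on the
model.

\subsection{Results}

\subsubsection{The constant in the target error bound}\label{sec:constant}

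\begin{proposition}\label{prop:optimal}
Fix $\lambda_0\ge0$ and any $k$ and $q$ such that $k$, $\nabla_x\nabla_{x'}k$ and
$s$ are continuous and $\gF\subset L^1(q)$. Suppose that~\eqref{eq:bound} holds
with one constant $C$ for all smooth source densities, all $f\in\gF$, and all
real-valued labelings with $\lambda\le\lambda_0$. Then $C\ge\lambda_0+2\rho$.
\end{proposition}

We use Fan's minimax theorem~\cite{Fan} in the following form. If $\mathcal P$ is
convex, $\gG$ is compact and convex, and a real function $\Phi(p,g)$ is affine in
each variable and continuous in $g$, then $\sup_p\min_g\Phi=\min_g\sup_p\Phi$.

\begin{proof}
For $v\in\gF$, take $f=v$, $f_S^*=-v$ and
$f_T^*=-v-\lambda_0\operatorname{sgn}v$, with $\operatorname{sgn}0=1$. The choice
$h=-v$ shows that $\lambda\le\lambda_0$. Let $\mathcal P$ be the set of smooth,
compactly supported densities. For $p\in\mathcal P$, \eqref{eq:bound} reads
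\[
\tfrac12(C-\lambda_0)\ge\E_q|v|-\E_p|v|-\sqrt{\SD(p,q)}
=\inf_{g\in\gG}\E_p[r_{v,g}].
\]
The ball $\gG$ is weakly compact. The affine map $g\mapsto\E_p[r_{v,g}]$ is weakly
continuous, since the reproducing property gives
$|\gA_qg(x)|\le\|g\|\sqrt{u(x,x)}$. We may therefore take the supremum over $p$ and
exchange it with the infimum. As $r_{v,g}$ is continuous,
$\sup_p\E_p[r_{v,g}]=\sup_xr_{v,g}(x)$. Now take the supremum over $v$.
\end{proof}

For a concrete case, use the RBF kernel with $d\ge3$, $q=\gN(0,b^2I)$ and
$p=\gN(0,R^2I)$. Let $f_S^*=f_T^*=k(0,\cdot)$ and $f=-k(0,\cdot)$. The labels lie
in $[0,1]$, and
\[
\lambda=0,\qquad \eps_T(f)=2(1+b^2)^{-d/2},\qquad \eps_S(f)=2(1+R^2)^{-d/2}.
\]
By~\eqref{eq:rbf}, $u\le k\,[(\|x\|^2+\|x'\|^2)/(2b^4)+d]$. Since
$\E_{x'\sim p}k(x,x')\le R^{-d}$ for all $x$, we get
$\SD(p,q)\le d\,(R^2b^{-4}+1)R^{-d}$. Letting $R\to\infty$ and then $b\to0$ forces
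$C\ge2=\lambda+2\kappa$ for any constant that covers all these pairs. In
particular, $C$ cannot be taken to be $\lambda$ plus a term that vanishes with the
sample size.

\subsubsection{Gaussian and Gaussian mixture targets}

The kernelized methods of~\cite{SZL} use the RBF kernel with a Gaussian or
Gaussian mixture target. For these models, Theorem~\ref{thm:rate}(b) needs nothing
beyond the original hypotheses.

\begin{proposition}\label{prop:gmm}
Let $k$ be the RBF kernel. Let $s_\theta$ be the score of a mixture of one or more
Gaussians, parametrized by weights, means and covariances, with positive weights
and nonsingular covariances at $\theta^*$. For any $p$, the condition
$\sigma_u<\infty$ implies~\eqref{eq:lip}.
\end{proposition}

\begin{proof}
We have $s_\theta(x)=-\sum_i\gamma_i(x)\Sigma_i^{-1}(x-\mu_i)$, where $(\gamma_i)$
is the softmax of quadratic polynomials in $x$ whose coefficients are smooth in
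$\theta$. Write $\br x=1+\|x\|$. On a small ball $B$ about $\theta^*$, it follows
that $\|s_\theta\|\lesssim\br x$ and $\|\nabla_\theta s_\theta\|\lesssim\br x^3$.
The ratio of $\br x$ and $\br{x'}$, in either order, is at most $\br t$.
So~\eqref{eq:rbf} gives
\[
\sup_B\|\nabla_\theta u_\theta\|\lesssim k\,(\br x+\br{x'})^4
\lesssim e^{-\|t\|}\br x^2\br{x'}^2 .
\]
Put $a(A)=\int_A\br x^2\,dp$, and $Q_z=z+[0,1)^d$ for $z\in\mathbb Z^d$. Then
\[
\E\sup_B\|\nabla_\theta u_\theta\|
\lesssim\sum_{z,z'}e^{-\|z-z'\|}a(Q_z)a(Q_{z'})\lesssim\sum_za(Q_z)^2,
\]
and it suffices to show that the last sum is finite.

The matrices $\sum_i\gamma_i(x)\Sigma_i^{-1}$ are uniformly positive definite, so
$\|s(x)\|\gtrsim\br x$ for large $\|x\|$. Partition the unit sphere into finitely
many Borel sets, say $N$, of angular diameter at most $\pi/3$. Split each distant
cube $Q_z$ into pieces $A_1,\dots,A_N$ according to the direction of $s(x)$. For
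$x,x'$ in one piece, $s(x)^\top s(x')\ge\frac12\|s(x)\|\|s(x')\|$ and
$\|t\|\le\sqrt d$. By~\eqref{eq:rbf}, $u_{\theta^*}(x,x')\gtrsim\br x\br{x'}$
there, once $\|z\|$ is large. For all but finitely many $z$, therefore,
\[
a(Q_z)^2\le N\sum_{l=1}^Na(A_l)^2
\lesssim\iint_{Q_z\times Q_z}u_{\theta^*}^2\,dp\,dp .
\]
These integrals sum to at most $\sigma_u^2$.
\end{proof}

\subsubsection{Pointwise differentiability does not give a joint rate}

Take $d=1$, the RBF kernel, $\theta^*=0$, $\psi(y,\theta)=y-\theta$, and
\[
p(x)=\frac{2}{\pi(1+x^2)^2},\qquad
q_\theta(x)\propto\exp\Bigl(-\tfrac12(x-\theta)^2-\theta^2\cosh(x-\theta)\Bigr).
\]
The target is $q_0=\gN(0,1)$, the parameter is the mean of $q_\theta$, and $\est$
is the sample mean.

\begin{proposition}\label{prop:counter}
This example satisfies every hypothesis of \cite[Theorem~2]{SZL}, with a score
that is analytic in $(x,\theta)$. However, $\hat\SD\to\infty$ in probability
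whenever $n\ge m\to\infty$.
\end{proposition}

\begin{proof}
With $z=x-\theta$ and $z'=x'-\theta$, formula~\eqref{eq:rbf} becomes
\[
u_\theta=k\,\bigl[(z+t+\theta^2\sinh z)(z'-t+\theta^2\sinh z')+1\bigr].
\]
Thus $u_0=k\,(xx'+1-2t^2)$ and $\partial_\theta u_\theta|_{\theta=0}=-k\,(x+x')$.
Both are square integrable because $p$ has finite variance.
Assumption~\ref{as:psi} holds with $H_0=-1$. The density $p$ is continuous and
differs from $q_0$, the RBF kernel is integrally strictly positive definite, and
$p\,(s-\nabla\log p)=-xp-p'\in L^2$. This verifies the hypotheses.

Let $|\theta|\le1$. If $|z|\ge2|t|$, then $z$, $z'$, $z+t$ and $z'-t$ are all
nonnegative or all nonpositive, so
\begin{equation}\label{eq:sinh}
u_\theta\ge k\,\theta^4\sinh z\,\sinh z'\ge0 .
\end{equation}
Otherwise $|z|\le2|t|$ and $|z'|\le3|t|$, so
$|u_\theta|\lesssim e^{-t^2/2+5|t|}\lesssim1$. Hence $u_\theta\ge-c$ everywhere,
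for an absolute constant $c>0$.

The interval $[n^{1/5}+1,n^{1/5}+2]$ has $p$-mass of order $n^{-4/5}$, so it
contains two source points with probability tending to one. Since
$\est\sim\gN(0,1/m)$ and $n\ge m$, also $1/n\le|\est|\le1$ with probability tending
to one. Apply~\eqref{eq:sinh} to those two points, and the bound $-c$ to all other
pairs. For large $n$, this gives
\[
\hat\SD\ge-c+e^{-1/2}n^{-6}\sinh^2(n^{1/5})\longrightarrow\infty. \qedhere
\]
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Both guarantees of~\cite{SZL} have direct proofs. The target error bound needs only
the triangle inequality and the variational definition of KSD. The convergence
rate needs a variance count, a contraction inequality, and the independence of the
two samples.

Two limitations belong to the statements themselves. First, a small KSD does not
guarantee a small gap between source and target error, since the residual $\rho$
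cannot be removed. Finding kernels and targets for which $\rho$ is small would
make the bound more informative. Second, a rate valid for all relative sample
sizes needs some control of the score away from $\theta^*$.
Condition~\eqref{eq:lip} provides it, and is automatic for Gaussian mixtures with
the RBF kernel. We have not verified Assumption~\ref{as:psi} for particular
procedures that fit such mixtures. It remains a hypothesis here, as it is
in~\cite{SZL}.

\begin{thebibliography}{99}

\bibitem{SZL}
A.~von Seeger, D.~Zou, G.~Lerman.
Stein discrepancy for unsupervised domain adaptation.
arXiv:2502.03587 (2025).

\bibitem{Long}
M.~Long, Y.~Cao, J.~Wang, M.~I.~Jordan.
Learning transferable features with deep adaptation networks.
\emph{ICML} (2015). arXiv:1502.02791.

\bibitem{BenDavid}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, J.~W.~Vaughan.
A theory of learning from different domains.
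\emph{Machine Learning} 79, 151--175 (2010).

\bibitem{Liu}
Q.~Liu, J.~D.~Lee, M.~I.~Jordan.
A kernelized Stein discrepancy for goodness-of-fit tests.
\emph{ICML} (2016). arXiv:1602.03253.

\bibitem{Chw}
K.~Chwialkowski, H.~Strathmann, A.~Gretton.
A kernel test of goodness of fit.
\emph{ICML} (2016).

\bibitem{GM}
J.~Gorham, L.~Mackey.
Measuring sample quality with kernels.
\emph{ICML} (2017). arXiv:1703.01717.

\bibitem{Kanagawa}
H.~Kanagawa, A.~Barp, A.~Gretton, L.~Mackey.
Controlling moments with kernel Stein discrepancies.
arXiv:2211.05408 (2022).

\bibitem{Hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.} 19, 293--325 (1948).

\bibitem{Randles}
R.~H.~Randles.
On the asymptotic normality of statistics with estimated parameters.
\emph{Ann. Statist.} 10, 462--474 (1982).

\bibitem{Foutz}
R.~V.~Foutz.
On the unique consistent solution to the likelihood equations.
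\emph{J. Amer. Statist. Assoc.} 72, 147--148 (1977).

\bibitem{JS}
J.~Jacod, M.~S{\o}rensen.
A review of asymptotic theory of estimating functions.
\emph{Stat. Inference Stoch. Process.} 21, 415--434 (2018). arXiv:1711.10900.

\bibitem{Key}
O.~Key, A.~Gretton, F.-X.~Briol, T.~Fernandez.
Composite goodness-of-fit tests with kernels.
\emph{J. Mach. Learn. Res.} 26(51), 1--60 (2025).

\bibitem{Brueck}
F.~Br\"uck, V.~Reimoser, F.~Baier.
Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap
for degenerate U-statistics with estimated parameters.
arXiv:2510.22792 (2025).

\bibitem{HN}
Z.~Huang, Z.~Niu.
Computationally efficient goodness-of-fit tests through kernelized Stein
discrepancy.
arXiv:2512.20007 (2025).

\bibitem{Gogo}
D.~Gogolashvili.
Minimax estimation of kernel Stein discrepancy: trace versus Hilbert--Schmidt
scales.
arXiv:2607.03367 (2026).

\bibitem{vdV}
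A.~W.~van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press (1998).

\bibitem{Fan}
K.~Fan.
Minimax theorems.
\emph{Proc. Natl. Acad. Sci. USA} 39, 42--47 (1953).

\end{thebibliography}

\end{document}
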